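# MINIMUM PREDICTIVE INFORMATION IN GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

Under the asymptotic predictive loss of Sweeting, Datta and Ghosh, the minimum predictive information of a model is the largest margin by which a smooth prior can beat Jeffreys' prior at every parameter value. We ask how it depends on the conditional independence structure of the model. For every zero-mean Gaussian graphical model, decomposable or not, we show that it lies between two absolute multiples of the sum of the squared vertex degrees. For a decomposable graph it is at least the number of connected induced subgraphs on two or three vertices, with equality if and only if the graph is homogeneous. For trees of diameter three we obtain its exact value, which can be irrational, together with an impartial minimax prior.

**1. Introduction.** Sweeting, Datta and Ghosh [13] assess a prior by its posterior predictive regret relative to that of Jeffreys' prior. In the large sample version of their game, an impartial minimax prior has constant loss $-\zeta^*$, where $\zeta^*$ is the minimum predictive information. They find that $\zeta^*=0$ for a single parameter and that $\zeta^*=k^2/2$ for normal regression on $k$ regressors. They leave the multivariate normal model open.

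Related risk expansions appear in Hartigan [5] and Aslan [2]. Komaki [6] expresses the comparison with Jeffreys' prior through the Laplacian of the Fisher metric. In that language $\zeta^*$ is four times the bottom of the spectrum, much as in second-order minimax estimation [4]. Explicit evaluations have relied on a transitive group. Liang and Barron [9] treat location and scale families under the regret itself. Oda and Komaki [11] compute the eigenvalues of a family of priors for an unrestricted covariance matrix, the best of which is the right Haar prior of the triangular group. For the related Hilbert geometry of a convex set, Vernicos [14] studies when the bottom of the spectrum is positive.

The regression example raises a question. The gain there is quadratic in the number of variables linked to the response. What does $\zeta^*$ count when the pattern of dependence is arbitrary? We answer this for the zero-mean Gaussian graphical model of a graph $G$ with degrees $d_1,\dots,d_q$. Theorem 5.1 states that

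$$c\sum_i d_i^2\le\zeta^*(G)\le C\sum_i d_i^2,$$

where $c,C>0$ are absolute constants. The quadratic law therefore holds for every graph, although most graphical models have neither a transitive group nor a factorization over cliques.

For decomposable graphs we can be more precise. Let $\gamma(G)$ be the number of connected induced subgraphs on two or three vertices. Theorem 4.1 states that $\zeta^*=\gamma$ if $G$ has no induced path on four vertices, and that $\zeta^*\ge\gamma+1$ otherwise.

Section 2 defines the loss and introduces a matrix that links the Fisher metric to the degrees. Section 3 bounds the predictive information from below in linear concentration models with at least twice as many parameters as variables. Section 4 treats decomposable graphs and gives examples, and Section 5 treats general graphs. In Section 6 we show that, for our minimax priors, the normalized finite sample loss converges uniformly over the parameter space. Section 7 contains some closing remarks. Throughout, the model is fixed as the sample size grows.

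**2. Predictive loss and predictive information.** Let $\mathcal L$ be a $p$-dimensional space of symmetric $q\times q$ matrices, and suppose that its set $\Theta$ of positive definite members is nonempty. The *linear concentration model* consists of the laws $N_q(0,\Sigma)$ with $K=\Sigma^{-1}\in\Theta$. For a graph $G$ with $q$ vertices and $e$ edges, $\mathcal L$ is defined by $K_{ij}=0$ for distinct nonadjacent $i,j$, so that $p=q+e$.

Let $X$ consist of $n$ independent observations and $Y$ of $m$ further ones. Write $\pi^J$ for Jeffreys' prior and put

$$L_{n,m}(K,\pi)=\mathbb E\log\frac{p^J(Y|X)}{p^\pi(Y|X)},\qquad c_n=\frac{2n(n+m)}m .$$

By Theorems 4.1 and 5.1 of [13], under regularity conditions $c_nL_{n,m}$ tends to the *predictive loss* $L(K,\pi)=\mathcal A(\pi)-\mathcal A(\pi^J)$. Here, in any coordinates,

$$\mathcal A(\pi)=i^{rs}\,\partial_r\log\pi\,\partial_s\log\pi+2\partial_s(i^{rs}\partial_r\log\pi)$$

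and $(i^{rs})$ is the inverse information matrix. Let $\nabla$, $\operatorname{div}$ and $\Delta$ refer to the Fisher metric. For $\pi=e^{-\nu}\pi^J=u^2\pi^J$ the loss becomes

$$L(K,\pi)=|\nabla\nu|^2-2\Delta\nu=4\Delta u/u. \tag{2.1}$$

Let $\Gamma$ be the class of probability measures $\tau=f^2\pi^J$ with $f$ smooth and compactly supported. Following Lemma 5.5 of [13], the predictive information and regret are

$$\zeta(\tau)=4\int|\nabla f|^2d\pi^J,\qquad d(\tau,\pi)=\int|\nabla\log(\tau/\pi)|^2d\tau .$$

We put $\zeta^*=\inf_{\tau\in\Gamma}\zeta(\tau)$. For any smooth vector field $W$, integration by parts gives

$$\zeta(\tau)=\int(2\operatorname{div}W-|W|^2)\,d\tau+\int|2\nabla f+fW|^2d\pi^J. \tag{2.2}$$

With $W=\nabla\nu$ this reads $\zeta(\tau)=-\int L\,d\tau+d(\tau,\pi)$. Hence:

(I) if $L(K,\pi)\le-c$ for all $K$, then $\zeta^*\ge c$;

(II) if $L(K,\pi)\equiv-c$, then $\zeta^*=c+\inf_\tau d(\tau,\pi)$.

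On a connected noncompact Riemannian manifold, the equation $\Delta u=-\lambda_0u$ has a positive solution, where $\lambda_0$ is the infimum of the Rayleigh quotient over compactly supported functions [12, Theorem 2.1]. Since $\zeta^*=4\lambda_0$, some prior has constant loss $-\zeta^*$. By (I) it minimizes $\sup_KL(K,\pi)$ among smooth positive priors, and we call it an *impartial minimax* prior. Taking products in (II) shows that $\zeta^*(G)$ is additive over the components of $G$.

We next describe the Fisher metric. For square matrices put $(M,N)=\frac12\operatorname{tr}(M^TN)$ and $|M|^2=(M,M)$. Write $K=T^TT$, with $T$ upper triangular with positive diagonal, and represent a tangent vector $h\in\mathcal L$ by $E=T^{-T}hT^{-1}$. Its Fisher length is $|E|$. The tangent space becomes $\mathcal L_K=T^{-T}\mathcal LT^{-1}$, which contains $I$.

Let $\Pi$ be the orthogonal projection onto $\mathcal L_K$, let $E_1,\dots,E_p$ be an orthonormal basis of $\mathcal L_K$, and define

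$$S=S(K)=\sum_aE_a^2 .$$

This matrix does not depend on the basis. Since $\operatorname{tr}S=2p$,

$$|S|^2\ge2p^2/q. \tag{2.3}$$

The space $\Theta$ is a closed submanifold of the complete manifold of all positive definite matrices. It is therefore complete, and the usual cutoff argument shows that $\zeta^*\le\zeta(\tau)$ also holds when $f$ is merely $C^1$, with arbitrary support.

On constant fields the ambient connection is $\bar\nabla_hh'=-\frac12(h\Sigma h'+h'\Sigma h)$. The second fundamental form and mean curvature vector of $\Theta$ are thus

$$\mathrm{II}_{ac}=-\tfrac12\Pi^\perp(E_aE_c+E_cE_a),\qquad H=-\Pi^\perp S.$$

Let $\partial_a^2$ denote the second derivative along the straight line in direction $E_a$, and let $V$ be the logarithm of the Lebesgue density of $\pi^J$ on $\mathcal L$. Then

$$\Delta\phi=\sum_a\partial_a^2\phi+(\nabla\phi,S),\qquad\nabla V=-\Pi S. \tag{2.4}$$

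In optimization $V$ is known as the volumetric barrier, and $S$ is familiar from its derivatives [1].

For the rest of this section consider a graphical model. Let $v_i$ be the $i$th column of $T^{-T}$, so that $v_i^Tv_j=\Sigma_{ij}$. Then $\mathcal L_K$ has the basis $v_iv_j^T+v_jv_i^T$, where $i$ and $j$ are equal or adjacent. For a vertex set $A$, let $P_A$ be the orthogonal projection onto the span of $\{v_i:i\in A\}$.

LEMMA 2.1. *For every graph, every $K\in\Theta$ and every vertex set $A$,*

$$\operatorname{tr}(P_AS)\ge\sum_{i\in A}(d_i+2),\qquad|S|^2\ge\tfrac12\sum_i(d_i+2)^2 .$$

PROOF. Let $\mathcal L_1\subset\mathcal L_2$ be spanned by the basis elements having both indices in $A$ and at least one index in $A$, respectively. Choose the $E_a$ adapted to this chain. A unit $E\in\mathcal L_1$ has $\operatorname{tr}(P_AE^2)=2$. A unit $E\in\mathcal L_2$ has $(I-P_A)E(I-P_A)=0$, so that $\operatorname{tr}(P_AE^2)\ge1$. Therefore

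$$\operatorname{tr}(P_AS)\ge\dim\mathcal L_1+\dim\mathcal L_2=\sum_{i\in A}(d_i+2).$$

Now number the vertices by decreasing degree and put $D=\sum_i(d_i+2)(P_{\{1,\dots,i\}}-P_{\{1,\dots,i-1\}})$. Summation by parts gives $(S,D)\ge|D|^2$, whence $|S|\ge|D|$. □

LEMMA 2.2. *Let $C$ be a complete set of $k$ vertices and let $h_C=\log\det\Sigma_C$. Then*

$$\nabla h_C=-2P_C,\qquad\Delta h_C=\operatorname{tr}(P_CS)-k(k+1).$$

PROOF. Write $P=P_C$. Along the line $I+tE$, the function $h_C$ changes by

$$-t\operatorname{tr}(PE)+t^2\{\operatorname{tr}(PE^2)-\tfrac12\operatorname{tr}(PEPE)\}+O(t^3).$$

Since $C$ is complete, $E\mapsto PEP$ is an orthogonal projection onto a subspace of $\mathcal L_K$ of dimension $k(k+1)/2$. Thus $P\in\mathcal L_K$ and $\sum_a\operatorname{tr}(PE_aPE_a)=k(k+1)$. Now apply (2.4). □

**3. A lower bound for the predictive information.** The following result makes no use of a graph.

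THEOREM 3.1. *In any linear concentration model with $p\ge2q$,*

$$\zeta(\tau)\ge10^{-4}\int|S|^2d\tau\qquad\text{for all }\tau\in\Gamma .$$

*In particular, $\zeta^*\ge p^2/(5000q)$.*

We will exhibit a vector field with large divergence and insert it in (2.2). This way of bounding a spectrum is classical in negative curvature [10]. The difficulty here is that $\Theta$ may bend inside the ambient space. We use two fields, the second of which compensates for the bending.

Write $E_a=U_a+U_a^T$ with $U_a$ upper triangular, and put $N_a=U_a-U_a^T$. With $[\cdot,\cdot]$ the commutator, define

$$B=\sum_a[U_a,U_a^T]=\tfrac12\sum_a[N_a,E_a].$$

Like $S$, this is a symmetric matrix that is smooth in $K$ and independent of the basis. Define the arrays

$$F_{ac}=[E_a,E_c],\qquad\xi_{ac}=[U_a,U_c],\qquad\eta_{ac}=[U_a,U_c^T],$$

and put $x=\xi+\xi^T$ and $y=\eta+\eta^T$, transposing each matrix of the array. For arrays, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|^2$ include summation over $a$ and $c$. Let $\kappa=\langle\eta,\eta^T\rangle$.

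LEMMA 3.1. *We have $\|\eta\|^2-\|\xi\|^2=|B|^2$ and*

$$\|F\|^2\ge2|S|^2-4p,\qquad\kappa\le p,\qquad\|y\|^2\le2|S|^2+|B|^2+4p .$$

PROOF. Put $S_+=\sum U_aU_a^T$, $S_-=\sum U_a^TU_a$ and $\Omega=\sum U_a^2$, so that $B=S_+-S_-$. Expanding the commutators gives

$$\|F\|^2=2|S|^2-\chi_0,\qquad\|\xi\|^2=2(S_+,S_-)-\chi_1,$$

$$\|\eta\|^2=|S_+|^2+|S_-|^2-\chi_1,\qquad\kappa=\chi_2-2|\Omega|^2,$$

where

$$\chi_0=\sum\operatorname{tr}(E_aE_cE_aE_c),\quad\chi_1=\sum\operatorname{tr}(U_a^TU_c^TU_aU_c),\quad\chi_2=\sum\operatorname{tr}(U_aU_c^TU_aU_c^T).$$

The first assertion follows.

Sums in which the indices alternate are small, as is well known in random matrix theory [3]. For matrices $M_a$, the tensor $\sum_a(M_a)_{ij}(M_a)_{kl}$ has squared Euclidean norm $\sum_{a,c}\{\operatorname{tr}(M_a^TM_c)\}^2$. Each $\chi$ is the inner product of two rearrangements of such a tensor. The Gram matrix $(\operatorname{tr}M_a^TM_c)$ equals $2I_p$ for the $E_a$, and it is at most $I_p$ for the $U_a$ because $\operatorname{tr}U^TU\le|U+U^T|^2$ for triangular $U$. By the Cauchy–Schwarz inequality, $|\chi_0|\le4p$ and $|\chi_1|,|\chi_2|\le p$. This gives the bounds on $\|F\|^2$ and $\kappa$.

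Finally, $S_++S_-=S-\Omega-\Omega^T$. The matrix $\Omega$ is triangular, and both $\Omega$ and $S_++S_-$ have nonnegative diagonals. Hence $|S_++S_-|\le|S|+\sqrt2|\Omega|$, and

$$\|y\|^2=2\|\eta\|^2+2\kappa=|S_++S_-|^2+|B|^2-4|\Omega|^2-2\chi_1+2\chi_2\le2|S|^2+|B|^2+4p .\quad\square$$

LEMMA 3.2. *In any linear concentration model,*

$$\operatorname{div}\Pi S=-2\|\mathrm{II}\|^2-|H|^2, \tag{3.1}$$

$$\operatorname{div}\Pi B=\tfrac18\|F\|^2+\tfrac14|B|^2-\tfrac14\kappa-\tfrac12\langle\mathrm{II},y\rangle+(B,H). \tag{3.2}$$

PROOF. Let $D_c$ be ordinary differentiation in direction $E_c$, so that $(D_cT)T^{-1}=U_c$. For a field $Z$ of symmetric matrices, represented as in Section 2,

$$\bar\nabla_cZ=D_cZ+\tfrac12[Z,N_c],\qquad\operatorname{div}\Pi Z=\sum_c(\bar\nabla_cZ,E_c)+(Z,H).$$

Choose a local orthonormal frame with $\bar\nabla_cE_a=\mathrm{II}_{ac}$ at the point considered. Since $\bar\nabla_c$ is a derivation of the matrix product,

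$$\sum_c(\bar\nabla_cS,E_c)=\sum_{a,c}(\mathrm{II}_{ac},E_aE_c+E_cE_a)=-2\|\mathrm{II}\|^2 .$$

Together with $(S,H)=-|H|^2$, this proves (3.1).

For (3.2), first note that $\frac12\sum_c([B,N_c],E_c)=|B|^2$. Let $\mathcal T$ multiply the $(i,j)$ entry of a matrix by $\operatorname{sgn}(j-i)$. This map is self-adjoint, and $N_a=\mathcal TE_a$. Differentiating $B=\frac12\sum[\mathcal TE_a,E_a]$ and moving factors round the trace gives

$$\sum_c(D_cB,E_c)=\tfrac12\sum_{a,c}\bigl(D_cE_a,\ [E_c,N_a]-\mathcal TF_{ac}\bigr).$$

Direct expansion shows that

$$[E_a,N_c]=x_{ac}-y_{ac},\qquad[E_c,N_a]=-x_{ac}-y_{ac},\qquad F=\xi-\xi^T+\eta-\eta^T .$$

In particular $D_cE_a=\mathrm{II}_{ac}+\frac12y_{ac}-\frac12x_{ac}$. The arrays $\mathrm{II}$ and $y$ are symmetric in $(a,c)$, whereas $x$ and $F$ are antisymmetric. Therefore

$$\sum_c(D_cB,E_c)=-\tfrac12\langle\mathrm{II},y\rangle-\tfrac14\|y\|^2+\tfrac14\|x\|^2+\tfrac14\langle\mathcal Tx,F\rangle. \tag{3.3}$$

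Each $\xi_{ac}$ is strictly upper triangular. Hence $\mathcal Tx=\xi-\xi^T$, $\|x\|^2=2\|\xi\|^2$ and

$$2\langle\mathcal Tx,F\rangle=\|F\|^2+2\|\xi\|^2-\|\eta-\eta^T\|^2 .$$

Since $\|\eta\pm\eta^T\|^2=2\|\eta\|^2\pm2\kappa$, the last three terms of (3.3) sum to

$$\tfrac18\|F\|^2-\tfrac34(\|\eta\|^2-\|\xi\|^2)-\tfrac14\kappa .$$

Formula (3.2) now follows from the identity in Lemma 3.1. □

PROOF OF THEOREM 3.1. Let $W=\Pi(B-3S)$, and write $s=|S|^2$ and $b=|B|^2$. By (2.3), $p\le s/4$. We have

$$\tfrac12|\langle\mathrm{II},y\rangle|\le6\|\mathrm{II}\|^2+\tfrac1{96}\|y\|^2,\qquad|(B,H)|\le3|H|^2+\tfrac1{12}b .$$

The terms in $\mathrm{II}$ and $H$ are absorbed by (3.1), so the two lemmas give

$$\operatorname{div}W\ge\frac{s-3p}4+\frac b4-\frac{2s+b+4p}{96}-\frac b{12}\ge\frac{s+5b}{32}.$$

Also $|W|^2\le(\sqrt b+3\sqrt s)^2\le9.2(s+5b)$. Apply (2.2) to $W/300$ and note that $1/4800-9.2/90000>10^{-4}$. The last assertion follows from (2.3). □

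**4. Decomposable graphs.** The vertices of a decomposable graph have a *perfect ordering*, in which the set $\operatorname{pa}(i)$ of earlier neighbors of each $i$ is complete. Such an ordering can begin with any complete set, taken in any order [7]. The model is then parameterized freely by the coefficients $\beta_i$ and residual standard deviations $\sigma_i$ in the regression of each variable on $\operatorname{pa}(i)$. Consider the product of the usual regression priors,

$$\pi_0=\prod_id\beta_i\,d\log\sigma_i .$$

A decomposable graph is *homogeneous* if it has no induced path on four vertices. Equivalently, adjacent vertices always have nested closed neighborhoods. These are the decomposable graphs for which $\Theta$ is a homogeneous cone [8].

THEOREM 4.1. *Let $G$ be decomposable.*

(a) *For every perfect ordering, $L(K,\pi_0)\le-\gamma(G)$ for all $K$.*

(b) *If $G$ is homogeneous, then $\zeta^*(G)=\gamma(G)$ and $\pi_0$ is impartial minimax.*

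(c) *Otherwise $\zeta^*(G)\ge\gamma(G)+1$.*

The proof rests on an exact formula for the loss. Put

$$\varepsilon(K)=|S-2I|^2-\tfrac12\sum_id_i^2=|S|^2-\tfrac12\sum_i(d_i+2)^2,$$

which is nonnegative by Lemma 2.1.

LEMMA 4.1. *For every perfect ordering, $L(K,\pi_0)=-\gamma(G)-\varepsilon(K)$.*

PROOF. Let $k_i=|\operatorname{pa}(i)|$ and $\operatorname{fa}(i)=\operatorname{pa}(i)\cup\{i\}$. Then $Q_i=P_{\operatorname{fa}(i)}-P_{\operatorname{pa}(i)}=w_iw_i^T$, where the orthonormal vectors $w_i$ represent the standardized residuals. Differentiation in $\log\sigma_i$ and $\beta_{ij}$ gives the tangent vectors $-2Q_i$ and $-(w_iv_j^T+v_jw_i^T)/\sigma_i$. The information matrix is therefore block diagonal, with blocks $2$ and $\Sigma_{\operatorname{pa}(i)}/\sigma_i^2$. Summing squares over an orthonormal basis of each block gives

$$S=2I+R+D,\qquad R=\sum_iP_{\operatorname{pa}(i)},\qquad D=\sum_ik_iQ_i. \tag{4.1}$$

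Up to a constant,

$$\nu=\log(\pi^J/\pi_0)=\tfrac12\sum_i\{(k_i+1)h_{\operatorname{pa}(i)}-k_ih_{\operatorname{fa}(i)}\}. \tag{4.2}$$

Lemma 2.2 gives $\nabla\nu=D-R$. Since $\operatorname{tr}R=\operatorname{tr}D=e$ and $\operatorname{tr}D^2=\sum k_i^2$, it also gives

$$2\Delta\nu=\operatorname{tr}\{(R-D)S\}+\sum_ik_i(k_i+1)=\operatorname{tr}R^2+e .$$

By (2.1),

$$-L(K,\pi_0)=|R+D|^2-\sum_ik_i(k_i-1)=|S-2I|^2-2t,$$

where $t$ is the number of triangles. The sum $\sum\binom{d_i}2$ counts each induced path on three vertices once and each triangle three times. Hence $\gamma(G)=\frac12\sum d_i^2-2t$, and the lemma follows. □

PROOF OF THEOREM 4.1. Part (a) is immediate from Lemma 4.1.

(b) Order the vertices by decreasing degree. Because neighborhoods are nested, this ordering is perfect, and $j\in\operatorname{pa}(i)$ implies $\operatorname{pa}(j)\subset\operatorname{pa}(i)$. Thus $P_{\operatorname{pa}(i)}=\sum_{j\in\operatorname{pa}(i)}Q_j$, and (4.1) becomes

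$$S-2I=\sum_id_iQ_i=\sum_{r\ge0}P_{A_r},\qquad A_r=\{i:d_i>r\}. \tag{4.3}$$

Hence $\varepsilon\equiv0$, and $\pi_0$ has loss $-\gamma(G)$ for every perfect ordering.

By (II), it remains to make $d(\tau,\pi_0)$ small. We extend the construction in Example 6.3 of [13]. Let all coordinates be independent under $\tau$, each with a dilated copy of a density $\psi^2$, where $\psi$ is smooth and compactly supported. The coordinates $\log\sigma_i$ contribute arbitrarily little once their scales are large. The inverse information $\sigma_i^2\Sigma_{\operatorname{pa}(i)}^{-1}$ for $\beta_i$ involves only the $\sigma_j$ and $\beta_1,\dots,\beta_{i-1}$. It is bounded on the support of $\tau$ once their scales are fixed. We can therefore choose the scales of the $\beta_i$ in succession so that each contributes arbitrarily little.

(c) Add the vertices one at a time in a perfect ordering. Each initial subgraph carries the corresponding marginal model. Suppose that a vertex with parent set $C$ is added to a subgraph $G'$, whose quantities we mark with primes. By (4.1), $\varepsilon$ increases by

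$$\operatorname{tr}\{P_C(S'-2I)\}-\sum_{i\in C}d_i', \tag{4.4}$$

which is nonnegative by Lemma 2.1.

Consider the first step at which homogeneity is lost. Some $c\in C$ must have a neighbor $b\notin C$ in $G'$ with $d_b'>d_c'$, since otherwise all neighborhoods would remain nested. Apply (4.3) to $G'$. Then (4.4) equals

$$\sum_{r\ge0}\{\operatorname{tr}(P_CP_{A_r})-|C\cap A_r|\},$$

in which every term is nonnegative. Take $r=d_c'$ and $J=C\cap A_r$. The closed neighborhood of each vertex of $J$ contains that of $c$, so $J\cup\{b,c\}$ is complete. Moreover,

$$\operatorname{tr}(P_CP_{A_r})\ge\operatorname{tr}(P_{J\cup c}P_{J\cup b})=|J|+\rho^2,$$

where $\rho$ is the partial correlation of variables $b$ and $c$ given $J$. It follows that $\varepsilon(K)\ge\rho^2$ for the whole graph.

Now take perfect orderings of $G$ that begin with $J,b,c$ and with $J,c,b$, and that otherwise agree. By (4.2), the corresponding functions satisfy $\nu-\tilde\nu=h_{J\cup b}-h_{J\cup c}$. Let $\pi_1$ be the geometric mean of the two priors. By (2.1) and Lemmas 2.2 and 4.1,

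$$-L(K,\pi_1)=\gamma(G)+\varepsilon(K)+\tfrac14|\nabla(\nu-\tilde\nu)|^2=\gamma(G)+\varepsilon(K)+1-\rho^2. \tag{4.5}$$

This is at least $\gamma(G)+1$, and (I) applies. □

EXAMPLE 4.1. Complete graph and unknown mean. For the complete graph, $\zeta^*=\binom q2+\binom q3=q(q^2-1)/6$. This agrees with the eigenvalue of the right Haar prior in [11].

For any graph, an unrestricted unknown mean increases $\zeta^*$ by exactly $q/2$. Indeed, the mean is orthogonal to $K$, and Jeffreys' prior acquires the factor $(\det K)^{1/2}$. The function $\frac12\log\det K$ has gradient $I$ and is harmonic by (2.4). The loss of any prior that is flat in the mean therefore drops by $|I|^2=q/2$. Giving the mean a diffuse density under $\tau$ and applying (II) proves the claim.

The full multivariate normal model thus has $\zeta^*=q(q^2+2)/6$. The prior $|\Sigma|^{-(q+1)/2}$, conjectured to be minimax in Example 6.4 of [13], has loss $-q/2$, and so is not minimax when $q\ge2$. This conclusion can also be reached by classical invariance arguments for the triangular group.

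EXAMPLE 4.2. Trees of diameter three. Let the adjacent vertices 1 and 2 carry $a\ge1$ and $b\ge1$ leaves. Let $s_1,s_2$ be the standard deviations of these two variables and $\rho=\tanh z$ their correlation. We show that

$$\zeta^*(G)=\gamma(G)+2\sqrt{ab}-1,$$

and that an impartial minimax prior is

$$\pi^*=(1-\rho^2)^{(\sqrt{ab}-3)/2}\,d\rho\,\frac{ds_1\,ds_2}{s_1s_2}\prod_{\text{leaves }i}d\beta_i\,d\log\sigma_i .$$

Add the leaves of vertex 1 first. By (4.1) and (4.4), each leaf of vertex 2 then adds $a\rho^2$ to $\varepsilon$, so that $\varepsilon=ab\rho^2$. In the coordinates $(\log s_1,\log s_2,z)$, the priors $\pi_0$ for the orderings beginning $1,2$ and $2,1$ have densities $s_2/s_1$ and $s_1/s_2$. Their geometric mean $\pi_1$ is uniform, and (4.5) gives

$$-L(K,\pi_1)=\gamma(G)+ab-(ab-1)\operatorname{sech}^2z .$$

The inverse information for these three coordinates is bounded, depends only on $z$, and has $i^{zz}=1$. Multiplying $\pi_1$ by $u(z)^2$ therefore adds $4u''/u$ to the loss. For $u=\operatorname{sech}^\alpha z$ we have $u''/u=\alpha^2-\alpha(\alpha+1)\operatorname{sech}^2z$. The choice $\alpha=(\sqrt{ab}-1)/2$ produces $\pi^*$, with constant loss $-\{\gamma(G)+2\sqrt{ab}-1\}$.

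Finally, multiply $\pi^*$ by $\psi^2(\cdot/r)$ in each of the three coordinates, with $\psi(0)\ne0$, and treat the leaves as in the proof of Theorem 4.1(b). The three coordinates contribute $O(r^{-2})$ to $d(\tau,\pi^*)$, so (II) gives the result. The case $a=b=1$ shows that Theorem 4.1(c) is sharp.

**5. General graphs.** We now come to the main result.

THEOREM 5.1. *There is an absolute constant $C$ such that, for every graph $G$, the zero-mean Gaussian graphical model satisfies*

$$\frac1{20000}\sum_id_i^2\le\zeta^*(G)\le C\sum_id_i^2 .$$

*In particular, Jeffreys' prior is minimax if and only if $G$ has no edges.*

For the upper bound we need a well spread prior under which $K$ stays comparable to a diagonal matrix. Assume that $G$ has no isolated vertices, and put $w_{ij}=d_i+d_j$ on each edge. Let $Z\in\mathcal L$ have zero diagonal, let $D$ and $D'$ be diagonal, and put $R=D+Z$ and $R'=D'-Z$. Give $(Z,D,D')$ the probability density

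$$g\propto(\det R\,\det R')^4\exp\Bigl\{-\operatorname{tr}(D+D')-\tfrac12\sum_{\text{edges}}w_{ij}Z_{ij}^2\Bigr\}$$

on the set where $R$ and $R'$ are positive definite. Write $\Lambda=D+D'=\operatorname{diag}(\Lambda_i)$.

LEMMA 5.1. *The entries of $R^{-1}$, $R'^{-1}$ and $\Lambda$, and the variables $w_{ij}^{1/2}Z_{ij}$, have fourth moments bounded by an absolute constant.*

PROOF. Fix $i$ and condition on the submatrices $R_{-i}$ and $R'_{-i}$ that omit row and column $i$. Let $z=(Z_{ij})_{j\sim i}$, and let $M$ be the block of $R_{-i}^{-1}+(R'_{-i})^{-1}$ indexed by the neighbors of $i$. Replace $D_i$ and $D_i'$ by the Schur complements $r=1/(R^{-1})_{ii}$ and $r'=1/(R'^{-1})_{ii}$. The Jacobian is one, and $\Lambda_i=r+r'+z^TMz$.

The conditional density now factorizes. The variables $r$ and $r'$ are gamma with shape 5 and unit scale, and $z$ is centered normal with precision matrix $2M+\operatorname{diag}(w_{ij})$. This bounds the fourth moments of $w_{ij}^{1/2}Z_{ij}$ and of the diagonal entries of $R^{-1}$ and $R'^{-1}$. The off-diagonal entries follow by positive definiteness.

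The conditional $L^4$ norm of $z^TMz$ is at most $105^{1/4}$ times its conditional mean. Since $(R_{-i}^{-1})_{jj}\le(R^{-1})_{jj}$, and likewise for $R'$, that mean is at most

$$\sum_{j\sim i}\frac{M_{jj}}{w_{ij}}\le\frac1{d_i}\sum_{j\sim i}\{(R^{-1})_{jj}+(R'^{-1})_{jj}\}.$$

Minkowski's inequality gives the bound for $\Lambda_i$. □

PROOF OF THEOREM 5.1. By additivity we may assume that $G$ is connected. A single vertex has $\zeta^*=0$ by Theorem 4.1(b), so let $q\ge2$.

If $G$ is a tree, Theorem 4.1 gives $\zeta^*\ge\gamma(G)=\frac12\sum d_i^2$. Otherwise $e\ge q$, so that $p\ge2q$, and the lower bound follows from Theorem 3.1 and Lemma 2.1.

For the upper bound put $K=\Lambda+R=2D+D'+Z$. Since $\Lambda=R+R'$, we have $\Lambda\le K\le2\Lambda$. Given $D'$, the matrix $K$ is an invertible affine function of $(Z,D)$, and its conditional density has a $C^1$ square root. Use this conditional law as $\tau$ and average over $D'$. By (2.4),

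$$\zeta^*\le\mathbb E|\nabla\log g+\Pi S|^2\le2\,\mathbb E|\nabla\log g|^2+2\,\mathbb E|S|^2, \tag{5.1}$$

where the gradient is taken in $K$ with $D'$ fixed.

Since $\frac12\Lambda^{-1}\le\Sigma\le\Lambda^{-1}$, the inverse information at $K$ is at most four times that at $\Lambda$. For a basis $(h_r)$ of $\mathcal L$, put $N(K)=i^{rs}h_r\Sigma h_s=T^TST$. The two comparisons give

$$N(K)\le4N(\Lambda)=4\operatorname{diag}\{(d_i+2)\Lambda_i\}.$$

Therefore

$$|S|^2=\tfrac12\operatorname{tr}(N\Sigma N\Sigma)\le8\sum_i(d_i+2)^2. \tag{5.2}$$

The comparison of inverse information matrices also gives

$$|\nabla\log g|^2\le8\sum_i\Lambda_i^2\Bigl(\frac{\partial\log g}{\partial K_{ii}}\Bigr)^2+4\sum_{\text{edges}}\Lambda_i\Lambda_j\Bigl(\frac{\partial\log g}{\partial K_{ij}}\Bigr)^2,$$

where

$$\frac{\partial\log g}{\partial K_{ii}}=2(R^{-1})_{ii}-\tfrac12,\qquad\frac{\partial\log g}{\partial K_{ij}}=8(R^{-1})_{ij}-8(R'^{-1})_{ij}-w_{ij}Z_{ij}.$$

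By Hölder's inequality and Lemma 5.1, $\mathbb E|\nabla\log g|^2$ is at most an absolute multiple of $q+\sum_{\text{edges}}w_{ij}=q+\sum d_i^2$. As every $d_i\ge1$, (5.1) and (5.2) complete the proof. □

EXAMPLE 5.1. An explicit prior for any graph. Fix a vertex $i$ and let $\pi=\Sigma_{ii}^{-d_i/2}\pi^J$, so that $\nu=d_ih_{\{i\}}/2$. Lemmas 2.1 and 2.2 give $|\nabla\nu|^2=d_i^2/2$ and $2\Delta\nu\ge d_i^2$. Hence $L(K,\pi)\le-d_i^2/2$ for all $K$. This is the gain found in [13] for a regression on $d_i$ regressors. Theorem 5.1 says that, up to a constant factor, one prior can collect these gains at all vertices at once.

**6. Uniform convergence of the predictive loss.** The Bernoulli example in [13] shows that a negative asymptotic loss can hide poor finite sample behavior near the boundary. The minimax theorem of [13] therefore requires $c_n\sup_KL_{n,m}(K,\pi)$ to stay bounded above, which is condition (6.3) there. We now verify a stronger property in the zero-mean models.

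Around $K=T^TT$ use the chart $E\mapsto T^T(I+E)T$, with $E\in\mathcal L_K$ and $|E|<\frac12$. Call a smooth function *tame* if its derivatives of each positive order are bounded on $|E|\le\frac14$, uniformly in $K$.

In this chart the model is the concentration model $\mathcal L_K$ near $I$, and $\mathcal L_K$ lies in the compact set of $p$-dimensional spaces containing $I$. The metric is therefore uniformly elliptic, with uniformly bounded derivatives, and $V$ and the functions $h_C$ are tame. So is $\log u$ for any positive eigenfunction $u$ of $\Delta$, by Harnack's inequality and interior Schauder estimates. The next result thus covers every impartial minimax prior, as well as $\pi_0$, $\pi_1$ and the prior of Example 5.1.

THEOREM 6.1. *In a fixed linear concentration model, let $\pi=e^\phi\pi^J$ with $\phi$ tame. Then the posteriors are almost surely proper for all large $n$, and*

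$$c_nL_{n,m}(K,\pi)=L(K,\pi)+O(n^{-1})$$

*uniformly in $K\in\Theta$ and $m\ge1$.*

PROOF. Let $\lambda_i$ be the eigenvalues of $K'K^{-1}$, and put $\delta(K',K)=\sum(\lambda_i-1-\log\lambda_i)$. The segment from $K$ to $K'$ has Fisher length at most $\sum|\log\lambda_i|$. Tame functions are Lipschitz, so

$$|\phi(K')-\phi(K)|+|V(K')-V(K)|\le C_1\{1+\delta(K',K)\}. \tag{6.1}$$

For $n\ge q$ the maximum likelihood estimator $\hat K$ exists almost surely, and the likelihood is proportional to $\exp\{-n\delta(\cdot,\hat K)/2\}$. By (6.1), both posteriors are proper for large $n$. Their mass outside the set $|E|\le\frac14$ in the chart at $\hat K$ is exponentially small, uniformly in $\hat K$. Laplace's method then gives, uniformly,

$$\log\frac{p^\pi(X)}{p^J(X)}=\phi(\hat K)+\frac{a_1(\hat K)}n+\frac{a_2(\hat K)}{n^2}+O(n^{-3}).$$

The $a_j$ are polynomials in derivatives of $\phi$, $V$ and $\delta$ at the center of the chart, and so are bounded and tame.

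Let $\bar S$ be the sample second moment matrix of the observations after multiplication by $T$. Its law does not depend on $K$. When $\bar S$ lies in a fixed neighborhood of $I$, the chart coordinate of $\hat K$ is a smooth function of $\bar S$ with uniformly bounded derivatives. The complementary event has exponentially small probability. Its contribution to the expectation is also exponentially small, by (6.1) and the bound

$$\delta(K,\hat K)\le\operatorname{tr}\bar S-q-\log\det\bar S,$$

whose right side has bounded second moment.

Now take a Taylor expansion in $\bar S-I$ with remainder of order six. The moments of $\bar S-I$ are polynomials in $1/n$, so

$$\mathbb E\log\frac{p^\pi(X)}{p^J(X)}=\phi(K)+\frac{b_1(K)}n+\frac{b_2(K)}{n^2}+O(n^{-3})$$

uniformly, with $b_1$ and $b_2$ bounded. The loss $L_{n,m}$ is this expression at $n$ minus the same expression at $n+m$. Since $c_n\le2n(n+1)$, we obtain $c_nL_{n,m}=2b_1+O(n^{-1})$. Theorems 4.1 and 5.1 of [13] identify $2b_1$ as $L(K,\pi)$. □

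**7. Discussion.** In a zero-mean Gaussian graphical model, the margin by which Jeffreys' prior can be uniformly beaten is determined, up to a constant factor, by the degrees. The number of parameters does not determine it. A path and a star on $q$ vertices have the same dimension, but the margin is of order $q$ for the path and equals $q(q-1)/2$ for the star.

Among decomposable graphs, the product of regression priors is minimax precisely in the homogeneous case. For the other graphs its loss is $-\gamma(G)$ at $K=I$, which Theorem 4.1(c) improves. Example 4.2 shows that a minimax prior for a correlation can then depend on how many variables are attached on each side.

We have not tried to optimize the constants in Theorem 5.1. Complete graphs show that the lower constant cannot exceed $1/6$. For nondecomposable graphs our argument proves that a prior with gain of order $\sum d_i^2$ exists, but it gives no formula, because the vector field of Section 3 need not be a gradient. It would be useful to have such a formula, and to know how large $n$ must be in terms of the graph before the gain is realized.
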